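\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,hyperref}

\numberwithin{equation}{section}

\newcommand{\C}{\mathbf{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defin}{Definition}

\title[Convergence of the PIA]{A short proof of the Jacka--Mijatovi\'c theorems on policy improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jacka and Mijatovi\'c gave conditions under which the Policy Improvement Algorithm converges for weakly formulated control problems in continuous time, with non-negative rewards and a compact metric space of actions. We give a shorter proof, in the same framework and under fewer assumptions. If the algorithm is well defined, increases the payoffs and has Bellman residuals tending to zero uniformly along a subsequence, then one pathwise inequality shows that the payoffs converge to the value function. Neither finiteness of the value nor a transversality condition over all controls is needed for this. Under their further finiteness, compactness, closedness and transversality assumptions, a limit policy is shown to be optimal by a direct verification, with no localisation.
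\end{abstract}

\maketitle

\section{Introduction}
The \textbf{Policy Improvement Algorithm (PIA)} of Howard~\cite{Howard} alternates between two steps: it computes the payoff $V^{\pi_n}$ of a policy $\pi_n$, and it selects a policy $\pi_{n+1}$ that is greedy for this payoff. Jacka and Mijatovi\'c~\cite{JM} studied it for controlled martingale problems with non-negative rewards. Under eight assumptions, recalled as (As1)--(As8) in Section~\ref{sec:PIA}, they showed that the payoffs increase, that their limit is the value function $V$, and that a subsequence of the policies converges to an optimal policy $\pi^*$.

This note proves all three results (Theorems~\ref{thm:1}--\ref{thm:3}, numbered as in~\cite{JM}). The setting is that of~\cite{JM}, including three conventions used tacitly there, which are listed in Remark~\ref{rem:conv}. The two convergence proofs are simplified as follows.

(1) \emph{Payoffs.} The proof in~\cite{JM} transfers an inequality from $V^{\pi_n}$ to $\lim_nV^{\pi_n}$ by dominated and monotone convergence. It then follows this limit function along the controlled path as $t\to\infty$, using Fatou's lemma and the transversality condition (As5). We instead discard the continuation value, which is non-negative, before taking any limit. This shows that no control earns more than $V^{\pi_n}(x)+\varepsilon_nt$ on average by time $t$, where $\varepsilon_n$ is the size of the Bellman residual. Theorem~\ref{thm:2} follows at once, and needs neither (As5) nor the finiteness assumption (As3).

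(2) \emph{Policies.} The proof in~\cite{JM} evaluates each approximating payoff along the process controlled by $\pi^*$. It removes the resulting error $(\calL^{\pi^*}-\calL^{\pi_n})V^{\pi_n}$ by localisation and a clause of (As7) that makes this error small, and then passes to the limit under the expectation. We take the limit in the deterministic Poisson equation, and afterwards use a single martingale, the one associated with $V$. No error term arises, so the localisation and that clause of (As7) both disappear.

The ideas behind these steps are classical. Discarding a non-negative continuation value is the basic device of Blackwell's positive dynamic programming~\cite{Blackwell}, and error bounds in terms of the residual are standard in discrete time (see e.g.~\cite{Puterman}). Step~(2) ends with the usual verification argument (see e.g.~\cite{HJM}), and for diffusions a limit in the Poisson equation is already taken in the proof of~\cite[Proposition~4]{JM}. Our contribution is to use them to shorten the abstract theory and reduce its hypotheses. For the Poisson equation and for monotonicity we keep the arguments of~\cite{JM}, written out in full.

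We know of no proof in this generality other than the one in~\cite{JM}. Later work, such as~\cite{JMS,KSS,WZ}, derives convergence for controlled diffusions from more concrete hypotheses, using coupling, backward SDEs or PDE estimates. That is a different task: here, as in the theorems of~\cite{JM}, the decay of the residual is assumed.

Section~\ref{sec:setting} sets up the control problem and Section~\ref{sec:PIA} states the theorems. Section~\ref{sec:examples} gives two examples in which Theorem~\ref{thm:2} applies although the assumptions of~\cite{JM} fail. Section~\ref{sec:proofs} contains the proofs.

\section{The general problem}
\label{sec:setting}
Let $S$ be a topological space and $A$ a compact metric space. Let $D\subset S$ be open, connected and exhausted by a sequence of compact sets, each lying in the interior of the next. The rewards $f:S\times A\to\R_+$ and $g:S\to\R_+$ are continuous. Each action $a\in A$ comes with the martingale generator $\calL^a$ of a strong Markov process on $S$. We are given a non-empty set $\C$ of real functions, lying in the domain of every $\calL^a$, such that $(x,a)\mapsto\calL^a\phi(x)$ is continuous on $D\times A$ whenever $\phi\in\C$. Processes are stopped on leaving $D$, and accordingly $\calL^a\phi=0$ on $S\setminus D$.

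A \emph{control} $\Pi\in\A_x$ is an adapted $A$-valued process, on a filtered probability space of its own, for which there is an adapted right-continuous $S$-valued process $X=X^\Pi$ with the following properties. Here $\tau$ is the first exit time of $X$ from $D$.
\begin{enumerate}[label=(\roman*)]
\item $X_0=x$, and the law of $(X,\Pi)$ is unique.
\item For every $\phi\in\C$, the following process is a martingale:
\begin{equation}\label{eq:M}
M^\phi_t:=\phi(X_{t\wedge\tau})-\int_0^{t\wedge\tau}\calL^{\Pi_s}\phi(X_s)\,ds.
\end{equation}
\item The total reward $J:=\int_0^\tau f(X_s,\Pi_s)\,ds+g(X_\tau)1_{(\tau<\infty)}$ is integrable.
\end{enumerate}
Since $f,g\geq0$, condition (iii) is equivalent to the $L^1$ convergence of truncated rewards required in~\cite{JM}. The \emph{payoff} and the \emph{value function} are
\[
V^\Pi(x):=\E J\qquad\text{and}\qquad V(x):=\sup_{\Pi\in\A_x}V^\Pi(x)\in[0,\infty].
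\]

A map $\pi:S\to A$ is a \emph{Markov policy} if, for every $x\in D$, there is a control in $\A_x$ of the form $\Pi_t=\pi(X_t)$, where $X$ is its controlled process. This process, unique in law, is written $X^\pi$ and its payoff $V^\pi(x)$. It is understood to be Markov up to $\tau$: given $\F_t$, on the event $(t<\tau)$, it continues as $X^\pi$ started from $X^\pi_t$.

For $\phi\in\C$ we write
\[
\calH^a\phi(x):=\calL^a\phi(x)+f(x,a),\qquad
\calH^\pi\phi(x):=\calH^{\pi(x)}\phi(x),\qquad
\calL^\pi\phi(x):=\calL^{\pi(x)}\phi(x).
\]

\section{The policy improvement algorithm}
\label{sec:PIA}
The definition and the assumptions in this section come from~\cite{JM}, whose labels we keep.

\begin{defin}
A Markov policy $\pi$ with $V^\pi\in\C$ is called \emph{improvable}. An \emph{improvement} of such a $\pi$ is any Markov policy $\pi'$ satisfying
\begin{equation}\label{eq:greedy}
\calH^aV^\pi\leq\calH^{\pi'}V^\pi\quad\text{on $D$, for all $a\in A$.}
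\end{equation}
\end{defin}

\subsection{Monotonicity of payoffs}
Starting from $\pi_0$, the PIA takes $\pi_{n+1}$ to be an improvement of $\pi_n$. We abbreviate $V_n:=V^{\pi_n}$.

\begin{description}
\item[(As1)] There is a non-empty class $I^*$ of improvable policies such that, whenever $\pi_0\in I^*$, all the iterates $\pi_n$, $n\geq0$, exist, are continuous and lie in $I^*$.
\item[(As2)] For all $\pi_0\in I^*$, $n\geq0$ and starting points $x\in D$, the random variables $(V_{n+1}-V_n)(X^{\pi_{n+1}}_{t\wedge\tau})$ have a non-negative limit in $L^1$ as $t\to\infty$.
\end{description}

From now on $\pi_0$ is an arbitrary element of $I^*$.

\begin{thm}\label{thm:1}
If \textup{(As1)} and \textup{(As2)} hold, then $V_n\leq V_{n+1}$ on $S$ for every $n$.
\end{thm}

\subsection{Convergence of payoffs}
The size of the Bellman residual at step $n$ is
\[
\varepsilon_n:=\sup_{x\in D}\left|\calH^{\pi_{n+1}}V_n(x)\right|\in[0,\infty].
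\]
Three further assumptions are made at this point in~\cite{JM}. Theorem~\ref{thm:2} uses only the second.

\begin{description}
\item[(As3)] $V<\infty$ on $D$.
\item[(As4)] $\varepsilon_n\to0$ along a subsequence.
\item[(As5)] For every $n$ and every control $\Pi$, we have $V_n(X^\Pi_{t\wedge\tau})\to g(X^\Pi_\tau)1_{(\tau<\infty)}$ in $L^1$ as $t\to\infty$.
\end{description}

\begin{thm}\label{thm:2}
If \textup{(As1)}, \textup{(As2)} and \textup{(As4)} hold, then $V_n(x)\uparrow V(x)$ for every $x\in S$.
\end{thm}

\subsection{Convergence of policies}
The last three assumptions express compactness, closedness and transversality.

\begin{description}
\item[(As6)] Every subsequence of $(\pi_n)$ has a further subsequence converging, uniformly on compact subsets of $S$, to a continuous Markov policy.
\item[(As7)] Let $\rho_j\in I^*$ converge to a Markov policy $\rho$ uniformly on compacts, and let $\phi_j\in\C$ converge pointwise to a real function $\phi$. If $\calL^{\rho_j}\phi_j\to Q$ uniformly on compacts, then $\phi\in\C$ and $\calL^\rho\phi=Q$.
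\item[(As8)] For all $x\in D$ and $\Pi\in\A_x$, we have $V(X^\Pi_{t\wedge\tau})\to g(X^\Pi_\tau)1_{(\tau<\infty)}$ in $L^1$ as $t\to\infty$.
\end{description}

The version of (As7) in~\cite{JM} is stronger: it also demands that $(\calL^\rho-\calL^{\rho_j})\phi_j\to0$ uniformly on compacts.

\begin{thm}\label{thm:3}
If \textup{(As1)--(As4)} and \textup{(As6)--(As8)} hold, then a subsequence of $(\pi_n)$ converges uniformly on compacts to a Markov policy $\pi^*$ with $V^{\pi^*}=V$.
\end{thm}

\begin{remark}\label{rem:conv}
We have spelt out three conventions on which the proofs in~\cite{JM} also rely.
\begin{enumerate}[label=(\alph*)]
\item The process $X^\pi$ has the Markov property. This is invoked in the proof of~\cite[Lemma~5]{JM}.
\item The limits in (As6) are Markov policies. This is how (As6) is used in~\cite[Section~5.3]{JM}, and $V^{\pi^*}$ would otherwise be undefined.
\item The generators are those of the stopped processes, so only their values on $D$ matter in (As7). In~\cite[Section~5.3]{JM}, as here, the convergence of $\calL^{\rho_j}\phi_j$ has to come from the Poisson equation, which is an equation on $D$.
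\end{enumerate}
Conventions (b) and (c) concern Theorem~\ref{thm:3} only.
\end{remark}

\section{Examples}
\label{sec:examples}
Take the discrete space $S=\{0,\partial\}$, with $D=\{0\}$, $A=[0,1]$ and $g=0$. Let $\C$ consist of all real functions on $S$. Under action $a$, the process earns at rate $f(a)$ until it jumps from $0$ to $\partial$, which it does at rate $\alpha(a)$. We identify a policy with its action at $0$ and set $I^*=(0,1]$. In both examples a policy $a\in I^*$ has $\tau<\infty$ a.s. and payoff $V^a(0)=f(a)/\alpha(a)$. Its improvement turns out to be $a/2$, so (As1) holds, and (As2) holds with limit zero.

\subsection{Failure of transversality}
Let $\alpha(a)=a$ and $f(a)=a(1-a)$. Then $V^a(0)=1-a$ and $\calH^bV^a(0)=b(a-b)$. Hence $\pi_n=2^{-n}\pi_0$ and $\varepsilon_n=\pi_n^2/4\to0$, and Theorem~\ref{thm:2} gives $V(0)=1$. Assumption (As5) fails, because the control $\Pi\equiv0$ keeps the process at $0$ for ever.

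Here (As3), (As6) and (As7) hold, but the limit policy $\pi^*=0$ has payoff zero. So (As8) cannot be deleted from Theorem~\ref{thm:3}.

\subsection{Infinite value}
Let $\alpha(a)=a^2$ and $f(a)=a$. Then $V^a(0)=1/a$ and $\calH^bV^a(0)=b-b^2/a$. Hence $\pi_n=2^{-n}\pi_0$ and $\varepsilon_n=\pi_n/4\to0$. Theorem~\ref{thm:2} applies with $V_n(0)=2^n/\pi_0\uparrow\infty$, while (As3) and (As5) both fail.

\section{Proofs}
\label{sec:proofs}
Outside $D$ we have $\tau=0$, so $V$ and all payoffs equal $g$ there. It therefore suffices to consider a starting point $x\in D$. For a control $\Pi\in\A_x$, let
\[
J_t:=\int_0^{t\wedge\tau}f(X_s,\Pi_s)\,ds+g(X_\tau)1_{(\tau\leq t)}
\]
be the reward collected by time $t$. Note that $0\leq J_t\uparrow J$. As $D$ is open and $X$ is right-continuous, we have $\tau>0$, and $X_\tau\notin D$ when $\tau<\infty$. So if $\phi\in\C$ equals $g$ outside $D$, the martingale~\eqref{eq:M}, whose mean is $\phi(x)$, can be written as
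\begin{equation}\label{eq:key}
M^\phi_t=J_t+\phi(X_t)1_{(t<\tau)}-\int_0^{t\wedge\tau}\calH^{\Pi_s}\phi(X_s)\,ds.
\end{equation}

\begin{lem}[Poisson equation]\label{lem:poisson}
Under \textup{(As1)}, $\calH^{\pi_n}V_n=0$ on $D$ for every $n$.
\end{lem}

\begin{proof}
Let $X=X^{\pi_n}$ start at $x$ and put $h:=\calH^{\pi_n}V_n$, which is continuous on $D$. The Markov property gives $\E[J\mid\F_t]=J_t+V_n(X_t)1_{(t<\tau)}$. Subtracting~\eqref{eq:key} with $\phi=V_n$, we see that $\int_0^{t\wedge\tau}h(X_s)\,ds$ is a martingale. A continuous martingale of finite variation is constant~\cite[Proposition~IV.1.2]{RY}. The right derivative of this one at $t=0$ is $h(x)$, so $h(x)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}
By~\eqref{eq:greedy} and Lemma~\ref{lem:poisson},
\[
\calH^{\pi_{n+1}}V_n\geq\calH^{\pi_n}V_n=0=\calH^{\pi_{n+1}}V_{n+1}\quad\text{on $D$.}
\]
For $X=X^{\pi_{n+1}}$, identity~\eqref{eq:key} therefore yields
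\[
M^{V_{n+1}}_t-M^{V_n}_t\geq(V_{n+1}-V_n)(X_{t\wedge\tau}).
\]
The left side has mean $V_{n+1}(x)-V_n(x)$. By (As2), the mean of the right side has a non-negative limit as $t\to\infty$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:2}}
Fix $\Pi\in\A_x$ and $t>0$. We have $V_n\geq0$ and, by~\eqref{eq:greedy}, $\calH^aV_n\leq\varepsilon_n$ on $D$ for all $a$. Thus~\eqref{eq:key} gives $J_t\leq M^{V_n}_t+\varepsilon_nt$, and hence
\[
\E J_t\leq V_n(x)+\varepsilon_nt\qquad\text{for every $n$.}
\]
By (As4), $\E J_t\leq\sup_nV_n(x)$. Letting $t\uparrow\infty$ and taking the supremum over $\Pi$, we get $V(x)\leq\sup_nV_n(x)$. The reverse inequality holds because each $V_n(x)$ is a payoff. By Theorem~\ref{thm:1}, the supremum is an increasing limit.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:3}}
By (As6), some subsequence $(\pi_{n_j})$ converges uniformly on compacts to a Markov policy $\pi^*$. Lemma~\ref{lem:poisson} gives
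\[
\calL^{\pi_{n_j}}V_{n_j}=-f(\cdot,\pi_{n_j}(\cdot))1_D\longrightarrow-f(\cdot,\pi^*(\cdot))1_D.
\]
The convergence is uniform on each compact $K\subset S$, because continuity of $f$ on the compact set $K\times A$ makes the functions $f(y,\cdot)$, $y\in K$, uniformly equicontinuous. Moreover $V_{n_j}\to V$ pointwise by Theorem~\ref{thm:2}, and $V$ is finite by (As3). So (As7) shows that $V\in\C$ and $\calL^{\pi^*}V=-f(\cdot,\pi^*(\cdot))$ on $D$. Taking $\phi=V$ and $X=X^{\pi^*}$ in~\eqref{eq:M}, we obtain
\[
V(x)=\E\left[V(X_{t\wedge\tau})+\int_0^{t\wedge\tau}f(X_s,\pi^*(X_s))\,ds\right].
\]
As $t\to\infty$, the right side tends to $V^{\pi^*}(x)$ by (As8) and monotone convergence.\hfill$\square$

\end{document}
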